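# A Sharp Basin of Attraction for the Dynamic Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-Gaussian state-space models describe time series observed through noisy sensors. The Dynamic Graphical Lasso (DGLASSO) of Chouzenoux and Elvira learns two graphs in such a model, one for the transitions and one for the state noise. It is known to reach a critical point of a non-convex loss, but not whether this point is the right one. This work determines how poor the initialization may be. Let $\gamma$ be the smallest signal-to-noise ratio over all directions and frequencies. For long series, DGLASSO returns the global minimizer, which is consistent, whenever the initial excess loss per sample is below $\frac12(\gamma-\log(1+\gamma))$. This threshold involves neither the dimension nor any condition number. It is optimal for every $\gamma$ in every dimension at least two. In these dimensions, almost every system has false local minima once its sensors are accurate enough. Nevertheless, a diffuse initialization succeeds when $\gamma$ exceeds about $\sqrt{2N}$, where $N$ is the state dimension.

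## 1. Introduction

State-space models are usually fitted by descent on a non-convex loss. When the fitted matrices are read as graphs, a false local minimum gives a false account of how the variables interact.

**Graphical inference in state-space models.** The graphical Lasso (Friedman et al., 2008) estimates a sparse precision matrix, and GraphEM (Elvira and Chouzenoux, 2022) a sparse transition matrix. DGLASSO (Chouzenoux and Elvira, 2024) estimates both, for a known observation model. It is a penalized, block alternating version of the EM algorithm of Shumway and Stoffer (1982).

**Likelihood landscapes.** Åström and Söderström (1974) showed that the limiting likelihood of a scalar ARMA model has no false local optimum. Simpson and Diehl (2026) proved uniqueness of the stationary point for multivariate systems when the dynamics are known and only the Kalman gain is estimated. Similar positive results hold for full-order rational approximation (Baratchart and Olivi, 1998), Gaussian latent trees (Dagan et al., 2022), and linear quadratic Gaussian control (Zheng and Tang, 2026).

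**Guarantees for EM.** The closest work is that of Lyu et al. (2020), who adapt the local analysis of Balakrishnan et al. (2017) to a noisy vector autoregression with isotropic noises. Their bounds are non-asymptotic. They assume contraction on a neighborhood of the truth whose size is not explicit.

**The need for a global analysis.** Chouzenoux and Elvira (2024) report that DGLASSO is insensitive to its initialization in experiments. None of the results above says how far this robustness extends, or whether it can fail with unlimited data.

### 1.1 Summary of the main contributions

- We show that every false critical point of the limiting loss lies at least $\frac12(\gamma-\log(1+\gamma))$ above the minimum (Theorem 1).
- We deduce that DGLASSO computes the exact maximum a posteriori (MAP) estimator from any start below this level (Theorem 2). We also give a data-free start that works for large enough $\gamma$ (Corollary 1).
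- We prove that the level is optimal, and that false local minima are generic at high signal-to-noise ratio (Theorem 3).

## 2. Preliminaries

### 2.1 Notation

The symbol $\int$ denotes the average over $|z|=1$, $M^*$ the conjugate transpose, and $\|M\|$ the spectral norm. A matrix is *stable* if its spectral radius is below one. A centered stationary process $w$ has spectral density $F(z)=\sum_kF_kz^k$ with $F_k=\mathbb E[w_kw_0^\top]$. As a filter, $z$ is the backward shift. Let
$$g(t)=\tfrac12\big(t-\log(1+t)\big),\qquad t>-1 .$$
This function is nonnegative, and increasing for $t\ge0$. The Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,T_\star)\|\mathcal N(0,T))$ equals $\sum_i g(\nu_i-1)$, where the $\nu_i$ are the eigenvalues of $T^{-1}T_\star$. For spectral densities, the divergence rate is $D(F_\star\|F)=\int\sum_ig(\nu_i(z)-1)$, using the eigenvalues of $F^{-1}F_\star$.

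We use the matrix Fejér–Riesz theorem. A trigonometric polynomial of degree $m$ with real matrix coefficients that is positive definite on the circle equals $\Phi^*G\Phi$. Here $G\succ0$ is real, and $\Phi$ is a real polynomial of degree at most $m$ with $\Phi(0)=I$ and $\det\Phi\ne0$ on the closed disk.

### 2.2 Considered model

The data follow
$$x_k=A_\star x_{k-1}+q_k,\qquad y_k=Hx_k+r_k,\qquad k=1,\dots,K,$$
with independent $q_k\sim\mathcal N(0,P_\star^{-1})$, $r_k\sim\mathcal N(0,R)$ and $x_0\sim\mathcal N(\mu_0,\Sigma_0)$. The state dimension $N$ is fixed and $A_\star$ is stable. The quantities $H$, $R\succ0$, $\mu_0$ and $\Sigma_0\succ0$ are known, and $H$ has full column rank.

The parameter $\theta=(A,P)$ ranges over $\Theta=\mathbb R^{N\times N}\times\{P\succ0\}$, with no stability constraint. We write $Q=P^{-1}$. A subscript $\star$ marks true values.

Let $J=H^\top R^{-1}H$. Replacing $x_k$ by $J^{1/2}x_k$ and $y_k$ by $J^{-1/2}H^\top R^{-1}y_k$ discards only independent noise. We may therefore assume $H=R=I$. This turns the matrix norms below into other norms, which affects none of our arguments.

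### 2.3 The DGLASSO algorithm

The MAP estimator minimizes
$$\mathcal L_K(\theta)=-\log p(y_{1:K}\mid\theta)+\lambda_A\|A\|_1+\lambda_P\|P\|_1 .$$
We assume that the weights are deterministic, bounded away from zero, and $o(K)$. Let
$$\mathcal Q(\theta;\tilde\theta)=\tfrac12\sum_{k=1}^K\mathbb E\big[(x_k-Ax_{k-1})^\top P(x_k-Ax_{k-1})\,\big|\,y_{1:K},\tilde\theta\big]-\tfrac K2\log\det P .$$
Up to a constant, $\mathcal Q(\cdot\,;\tilde\theta)$ majorizes the negative log-likelihood, with equality at $\tilde\theta$.

DGLASSO updates $A$ and $P$ in turn. From the current point $\tilde\theta$, it minimizes over the active block the sum of $\mathcal Q(\cdot\,;\tilde\theta)$, the penalty, and a fixed positive multiple of $\|\theta-\tilde\theta\|_F^2$. We assume that these steps are exact. A bounded sequence of iterates then converges to a critical point of $\mathcal L_K$ (Chouzenoux and Elvira, 2024, Theorem 2).

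### 2.4 Problem statement

Let
$$\Omega(z)=(I-zA)^*P(I-zA),\qquad W=(I+\Omega)^{-1}.$$
For stable $A$, the stationary state has spectral density $S=\Omega^{-1}$ and covariance $\Sigma=\int S$. The observations have spectral density $f=I+S$, so $f^{-1}=I-W$. The *signal-to-noise ratio* is
$$\gamma=\min_{|z|=1}\lambda_{\min}\big(S_\star(z)\big)\le\lambda_{\min}(\Sigma_\star).$$
The *excess loss* is the smooth function on $\Theta$ given by
$$\Delta(\theta)=\tfrac12\int\Big[\log\det(I+\Omega)-\log\det P+\operatorname{tr}\big((I-W)f_\star\big)-\log\det f_\star-N\Big].\tag{1}$$
By Lemma 4 below, it is the limit of $(\mathcal L_K(\theta)-\mathcal L_K(\theta_\star))/K$. Jensen's formula gives $\int\log\det\Omega\ge\log\det P$, with equality for stable $A$. Hence, defining $f^{-1}=I-W$ for every $A$,
$$\Delta(\theta)\ge D(f_\star\|f),\quad\text{with equality for stable }A.\tag{2}$$

We ask: *given $\gamma$, how large may $\Delta$ be at the initial point if DGLASSO is to find the MAP estimator?*

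## 3. Critical points of the excess loss

For $\theta$ with stable $A$, let $\mathbb P_\theta$ and $\mathbb P_\star$ be the stationary laws of $(x_k,y_k)_{k\in\mathbb Z}$ under $\theta$ and $\theta_\star$. Let $\hat x=W(z)y$ be the output of the smoother designed for $\theta$. We study this one filter under both laws.

### 3.1 Stationarity conditions

**Lemma 1.** *A point $\theta$ is critical for $\Delta$ if and only if $A$ is stable and $(\hat x_0,\hat x_1)$ has the same law under $\mathbb P_\theta$ and $\mathbb P_\star$.*

*Proof.* Let $M=W+Wf_\star W$. Differentiating (1) gives $2\,d\Delta=\int\operatorname{tr}(M\,d\Omega)-\operatorname{tr}(Q\,dP)$. Moreover,
$$\int\operatorname{tr}(M\Omega)=\operatorname{tr}\big(P(M_0-M_1A^\top-AM_1^\top+AM_0A^\top)\big).$$
So $\theta$ is critical exactly when $M_1=AM_0$ and $M_0-AM_0A^\top=Q$. Since $M_0\succ0$ and $Q\succ0$, Lyapunov's theorem shows that this means: $A$ is stable, $M_0=S_0$ and $M_1=S_1$.

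Finally, $S=W+WfW$. Thus $M-S=Wf_\star W-WfW$, which is the difference between the two spectral densities of $\hat x$. ∎

### 3.2 Summarizing the past and the future

The next lemma is a stationary form of the two-filter smoother of Fraser and Potter (1969).

**Lemma 2.** *Let $A$ be stable. There are time-invariant linear filters $y\mapsto a$ and $y\mapsto b$, and square matrices $F,\tilde F$ and $V,\tilde V\succ0$, all depending only on $\theta$, with the following properties. Write $u=V^{-1/2}a_1$ and $v=\tilde V^{-1/2}b_{-1}$.*

1. *$a_k$ is a linear function of $(y_j)_{j\ge k}$, and also of $(\hat x_{k-1},\hat x_k)$. Likewise, $b_k$ is a linear function of $(y_j)_{j\le k}$, and also of $(\hat x_k,\hat x_{k+1})$.*
2. *$a_0=y_0+F^\top u$ and $b_0=y_0+\tilde F^\top v$.*
3. *Under $\mathbb P_\theta$ and given $x_0$, we have $u\sim\mathcal N(Fx_0,I)$ and $v\sim\mathcal N(\tilde Fx_0,I)$.*

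*Proof.* Factor $I+\Omega=(I-\bar zL)G(I-zL^\top)$ with $L$ stable. Comparing coefficients gives
$$GL^\top=PA,\qquad G+LGL^\top=I+P+A^\top PA .$$
Define $a_k=\sum_{j\ge0}L^jy_{k+j}$. Then $a_k=G(\hat x_k-L^\top\hat x_{k-1})$.

Let $X=G-P$ and $V=X+XQX=XQG$. The two identities give $X=I+LXA$ and $VL^\top=XA$. Under $\mathbb P_\theta$, the residual $w_k=a_k-Xx_k$ therefore satisfies
$$w_k=r_k+L(w_{k+1}+Xq_{k+1}).$$
It is a function of $(r_j,q_{j+1})_{j\ge k}$, and its covariance is the unique solution $C$ of $C=I+L(C+XQX)L^\top$. The matrix $X$ solves this equation, so $C=X\succeq I$.

Hence $a_1=XAx_0+(w_1+Xq_1)$, where the last term is independent of $x_0$ and has covariance $V$. Since $a_0=y_0+La_1$, the claims about $a$ hold with $F=V^{1/2}L^\top$.

The reversed state $(x_{-k})$ is again a stable first-order autoregression. Its spectral density is $S(\bar z)$ and its smoother is $W(\bar z)$. The same construction applied to it gives $b$. ∎

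### 3.3 The gap

**Theorem 1.** *Every critical point $\theta\ne\theta_\star$ of $\Delta$ satisfies*
$$\Delta(\theta)\ge g\big(\lambda_{\min}(\Sigma_\star)\big)\ge g(\gamma).$$
*Moreover, for every $c<g(\gamma)$, the set $\{\Delta\le c\}$ is a compact subset of $\Theta$.*

*Proof.* Let $\theta$ be critical. By Lemma 1, $A$ is stable. Let $T$ and $T_\star$ be the covariances of $\zeta=(u;y_0;v)$ under $\mathbb P_\theta$ and $\mathbb P_\star$, and let $Z=T_\star-T$. Under both laws, the three blocks of $\zeta$ are independent given $x_0$. So Lemma 2 gives
$$T=I+B\Sigma B^\top,\qquad B=(F;I;\tilde F).$$

• *Structure of $Z$.* By Lemmas 1 and 2, the pair $(u,b_0)$ has the same covariance under both laws, and so does the pair $(a_0,v)$. In particular $Z_{11}=Z_{33}=0$. The vector
$$m=B^\top\zeta=F^\top u+b_0=a_0+\tilde F^\top v$$
is a function of either pair. Its covariances with $u$, $v$ and $m$ therefore agree under the two laws. These three vectors determine $\zeta$ linearly, so $ZB=0$.

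• *A cubic identity.* Let $Y=T_\star-I=B\Sigma B^\top+Z$, so that $YZ=ZY=Z^2$. Let $\Xi=\operatorname{diag}(0,\Sigma_\star^{-1},0)$. We have $Y_{22}=\Sigma_\star$, $Y_{12}=\mathbb E_\star[ux_0^\top]$ and $Y_{23}=\mathbb E_\star[x_0v^\top]$. Conditional independence under $\mathbb P_\star$ gives $Y_{13}=Y_{12}\Sigma_\star^{-1}Y_{23}$.

It follows that $Y-Y\Xi Y$ vanishes outside the blocks $(1,1)$ and $(3,3)$. Since $Z$ vanishes on those blocks, $\operatorname{tr}(Z(Y-Y\Xi Y))=0$. That is,
$$\operatorname{tr}Z^2=\operatorname{tr}(\Xi Z^3).\tag{3}$$
In terms of the eigenvalues $t_i$ and orthonormal eigenvectors $\psi_i$ of $Z$, this reads $\sum_it_i^2(1-t_i\,\psi_i^\top\Xi\psi_i)=0$. As $0\preceq\Xi\preceq I/\lambda_{\min}(\Sigma_\star)$, either $Z=0$ or some $t_i\ge\lambda_{\min}(\Sigma_\star)$.

• *The case $Z=0$.* Then $\Sigma_\star=\Sigma$. Under both laws, the conditional means of $a_0$ and $b_0$ given $x_0$ are $(I+F^\top F)x_0$ and $(I+\tilde F^\top\tilde F)x_0$. The sequence $b_0,x_0,x_1,a_1$ is a Markov chain, so
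$$\mathbb E_\star[a_1b_0^\top]=(I+F^\top F)\,A_\star\Sigma\,(I+\tilde F^\top\tilde F).$$
The same formula holds under $\mathbb P_\theta$ with $A$ in place of $A_\star$. The two covariances agree, so $A=A_\star$. Then $Q=\Sigma-A\Sigma A^\top=Q_\star$, and $\theta=\theta_\star$.

• *The case $Z\ne0$.* Since $TZ=Z$, we have $T^{-1}T_\star=I+Z$. Writing $\mathrm{KL}(\cdot)$ for the divergence between the laws of a vector under $\mathbb P_\star$ and $\mathbb P_\theta$, we obtain
$$\mathrm{KL}(\zeta)=\sum_ig(t_i)\ge g\big(\lambda_{\min}(\Sigma_\star)\big).$$
It remains to compare this divergence with the rate $\Delta(\theta)=D(Wf_\star W\|WfW)$.

The matrix $(WfW)^{-1}=\Omega+\Omega^2$ is a trigonometric polynomial of degree at most two. So $\hat x$ is an autoregression of order two under $\mathbb P_\theta$. Consequently, $\Delta(\theta)$ equals $\mathbb E_\star[-\log p_\theta(\hat x_1\mid\hat x_0,\hat x_{-1})]$ minus the entropy rate of $\hat x$ under $\mathbb P_\star$. That rate is at most the conditional entropy of $\hat x_1$ given $(\hat x_0,\hat x_{-1})$. By the chain rule,
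$$\Delta(\theta)\ge\mathrm{KL}(\hat x_{-1},\hat x_0,\hat x_1)-\mathrm{KL}(\hat x_{-1},\hat x_0).$$
The last term is zero by Lemma 1. The first is at least $\mathrm{KL}(\zeta)$, because $\zeta$ is a function of $(\hat x_{-1},\hat x_0,\hat x_1)$. This proves the gap.

• *Compactness.* Suppose that $\Delta(\theta_j)\le c$ and that the coefficients of $\Omega_j$ tend to infinity in norm. After normalization, a subsequence converges to a nonzero trigonometric polynomial. Along it, for almost every $z$, we have $\|\Omega_j(z)\|\to\infty$ and hence $\|I-W_j(z)\|\to1$.

The largest eigenvalue of $(I-W_j)f_\star$ is at least $(1+\gamma)\|I-W_j\|$. By (2) and Fatou's lemma, $c\ge g(\gamma)$, a contradiction.

So $P+A^\top PA$ is bounded on $\{\Delta\le c\}$. By (1), $\det P$ is bounded away from zero there. Hence $P$, $P^{-1}$ and $A$ are bounded, and the set is compact. ∎

### 3.4 Discussion

**False critical points exist.** Take $N=4$, and let the vectors $(x_{k+1}(1),x_k(2),x_k(3),x_{k-1}(4))$ be independent with law $\mathcal N(0,\Gamma)$. If $(\Gamma^{-1})_{14}=0$, the inverse spectral density of $x$ has degree one, so $x$ belongs to the model. Let $d_1=(2,-1,0,0)^\top$, $d_2=(0,-1,-1,2)^\top$, and
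$$B=\begin{pmatrix}2&1&0&2\\0&0&1&2\end{pmatrix}^{\!\top},\qquad \Gamma=\operatorname{diag}(3,0,0,3)+\epsilon B\begin{pmatrix}15&18\\18&24\end{pmatrix}B^\top,$$
$$\Gamma_\star=\Gamma+7\epsilon(d_1d_2^\top+d_2d_1^\top).$$
For small $\epsilon>0$, both matrices are positive definite and meet the constraint. Moreover, $(I+\Gamma^{-1})e_1=\frac23d_1$ and $(I+\Gamma^{-1})e_4=\frac23d_2$. So $W(f_\star-f)W$ contains only the lags $\pm2$, and $\Gamma$ defines a false critical point by Lemma 1.

## 4. Convergence analysis

### 4.1 Descent property

DGLASSO cannot jump over a barrier. This is the capture property of majorization-minimization methods (Jacobson and Fessler, 2007).

**Lemma 3.** *The sublevel sets of $\mathcal L_K$ are compact in $\Theta$, so the iterates converge to a critical point. They are joined by a continuous path on which $\mathcal L_K\le\mathcal L_K(\theta^{(0)})$.*

*Proof.* Each innovation covariance of the Kalman filter dominates $I+Q$. Thus
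$$\mathcal L_K(\theta)\ge\tfrac K2\log\det(I+Q)+\lambda_A\|A\|_1+\lambda_P\|P\|_1,\tag{4}$$
which gives compactness. Each update minimizes a convex majorant of $\mathcal L_K$ that touches it at the current point. On the segment leading to the next point, this majorant does not exceed its starting value, and so neither does $\mathcal L_K$. ∎

### 4.2 Convergence guarantees

Let $\ell_K(\theta)=-\frac1K\log p(y_{1:K}\mid\theta)-\frac12\int\log\det(2\pi e f_\star)$.

**Lemma 4.** *Each of the following holds almost surely as $K\to\infty$.*

1. *Locally uniformly, $\ell_K\to\Delta$ with all derivatives, and $\frac2K\mathcal Q(\theta;\tilde\theta)\to\int\operatorname{tr}(\Omega\tilde M)-\log\det P$. Here $\tilde M$ is $W+Wf_\star W$ evaluated at $\tilde\theta$.*
2. *Fix a compact set of triples $(C,A',Q')$ with $A'$ stable, $Q'\succeq0$ and $(C,A')$ observable. Then $\ell_K(\theta)\ge\Delta(\theta)-o(1)$ uniformly over all $\theta\in\Theta$ of the form $A=CA'C^{-1}$, $Q=CQ'C^\top$.*
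3. *The set $\{\mathcal L_K\le\mathcal L_K(\theta_\star)\}$ eventually lies in a fixed compact subset of $\Theta$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $0\le c<g(\gamma)$. Almost surely, for all large $K$, the loss $\mathcal L_K$ has a unique global minimizer $\hat\theta_K$, and DGLASSO converges to $\hat\theta_K$ from every $\theta^{(0)}$ with $\Delta(\theta^{(0)})\le c$. Moreover, $\hat\theta_K\to\theta_\star$.*

*Proof.* Choose $c'\in(c,g(\gamma))$. By Theorem 1, the set $\mathcal K=\{\Delta\le c'\}$ is compact. The penalty and its subgradients are $o(K)$ on compact sets.

• By Lemma 4(1), for large $K$, every value of $\mathcal L_K$ on $\{\Delta=c'\}$ exceeds every value on $\{\Delta\le c\}$. By Lemma 3, the iterates stay in $\mathcal K$ and converge to a critical point there.

• At the critical points of $\mathcal L_K$ in $\mathcal K$, we have $\nabla\Delta=o(1)$ uniformly. By Theorem 1, these points tend to $\theta_\star$.

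• The Hessian of $\Delta$ at $\theta_\star$ is $\frac12\int\operatorname{tr}(f_\star\,dW f_\star\,dW)$, which vanishes only if $d\Omega\equiv0$. The Yule–Walker equations express $\theta$ as a smooth function of $\Omega$ near $\theta_\star$, so this Hessian is positive definite. Hence $\mathcal L_K$ is eventually strictly convex on a fixed ball around $\theta_\star$. It therefore has exactly one critical point in $\mathcal K$.

• Global minimizers exist by Lemma 3. By Lemma 4(1) and 4(3), they satisfy $\Delta=o(1)$. So they lie in $\mathcal K$ and coincide with that critical point. ∎

In particular, thresholding the output at any small fixed positive level eventually recovers both graphs with their signs. The next result gives a start that requires no preliminary estimate.

**Corollary 1.** *Suppose that*
$$N\log(1+2/\gamma)<\gamma-\log(1+\gamma).\tag{5}$$
*Fix any $A^{(0)}$ and $P_0\succ0$. For every sufficiently small $p>0$, almost surely for all large $K$, DGLASSO started at $(A^{(0)},pP_0)$ converges to $\hat\theta_K$.*

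*Proof.* By Lemma 4(1), the objectives of the first two updates, divided by $K$, converge to strictly convex functions that attain their minima. These objectives are convex, so their minimizers converge too.

Now let $p\to0$. In both updates, $\tilde M\to I+f_\star=2I+S_\star$. So the first iterate tends to the point $\theta$ at which $A$ minimizes
$$\int(I-zA)(2I+S_\star)(I-zA)^*$$
in the semidefinite order and $Q$ is the minimum value. Comparing with $A_\star$ and using $2I\preceq(2/\gamma)S_\star$ gives $Q\preceq(1+2/\gamma)Q_\star$. Also, $\int\operatorname{tr}(\Omega(I+f_\star))=\operatorname{tr}(PQ)=N$.

Insert $\log\det(I+\Omega)\le\operatorname{tr}\Omega$ and $I-W\preceq\Omega$ into (1). Since $\int\log\det f_\star\ge\log\det Q_\star$, we find
$$2\Delta(\theta)\le\log\det Q-\int\log\det f_\star\le N\log(1+2/\gamma)<2g(\gamma).$$
Theorem 2 applies from the first iterate onward. ∎

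### 4.3 Discussion

**Size of the condition.** For large $N$, condition (5) requires $\gamma$ to exceed about $\sqrt{2N}$. For $N=9$, it holds when $\gamma\ge5$.

If $H=I$ and $R=\sigma^2I$, then $\gamma\ge[\sigma^2\|P_\star\|(1+\|A_\star\|)^2]^{-1}$. Datasets A to C of Chouzenoux and Elvira (2024) are designed with $N=9$, $\sigma=0.1$, $\|A_\star\|\le0.99$ and $\|P_\star\|\le\sqrt{10}$. They have $\gamma>7.9$ and so satisfy (5). We do not quantify how large $K$ or how small $p$ must be.

## 5. Sharpness and false local minima

A system has a *trap below level $c$* if there are nonempty open sets $\mathcal U\subset\mathcal V\subset\Theta$ such that:

- $\Delta<c$ on $\mathcal U$, and $\theta_\star\notin\overline{\mathcal V}$;
- almost surely for all large $K$, every DGLASSO run started in $\mathcal U$ stays in $\mathcal V$, and $\mathcal L_K$ has a local minimizer in $\mathcal V$.

By Theorem 2, such runs miss the MAP estimator.

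**Theorem 3.** *Let $N\ge2$, $H=I$ and $R=\sigma^2I$.*

1. *For every $\gamma_0>0$ and $c>g(\gamma_0)$, some system with $\gamma\ge\gamma_0$ has a trap below level $c$. It can be chosen with two directed edges and diagonal $P_\star$. Throughout the trap, one of these edges has the wrong sign.*
2. *For almost every $(A_\star,P_\star)$ with $A_\star$ stable, there is a trap for every sufficiently small $\sigma>0$.*

The traps arise when one hidden coordinate has the wrong sign. Descent shrinks that coordinate. Because $H$ is fixed, passing through scale zero would send $A$ to infinity.

In this section we keep $\sigma$ explicit, so $f=\sigma^2I+S$. The identity $\Delta=D(f_\star\|f)$ for stable $A$ is unaffected.

### 5.1 A criterion

Let $\xi$ be a unit vector, and let the rows of $\Pi\in\mathbb R^{(N-1)\times N}$ be an orthonormal basis of $\xi^\perp$. Define
$$\phi(\xi)=\frac{\xi^\top\Sigma_\star\xi}{2\sigma^2}+\frac12\int\log\big(\sigma^2\xi^\top f_\star^{-1}\xi\big).$$
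This is the cost of treating $\xi^\top y$ as pure sensor noise. Indeed, $\det(\Pi f_\star\Pi^\top)=(\xi^\top f_\star^{-1}\xi)\det f_\star$, so every spectral density with $f\xi\equiv\sigma^2\xi$ satisfies
$$D(f_\star\|f)=\phi(\xi)+D(\Pi f_\star\Pi^\top\|\Pi f\Pi^\top).\tag{6}$$
Define also
$$s=\Pi S_\star\xi,\qquad o=\Pi(I-zA_\star)^{-1}\xi,\qquad Q_\tau=Q_\star+\tau(\xi\xi^\top-A_\star\xi\xi^\top A_\star^\top),$$
and the inner product $\langle p,q\rangle=\operatorname{Re}\int p^*(\Pi f_\star\Pi^\top)^{-1}q$. We consider two conditions.

- **(a)** $\Pi A_\star\xi\ne0$, and the matrix $(\Sigma_\star\Pi^\top,\ A_\star\Sigma_\star\Pi^\top)$ has rank $N$.
- **(b)** $\langle s+\tau o,s\rangle>0$ whenever $Q_\tau\succeq0$.

Under (a), the coefficient of $\tau$ in $Q_\tau$ is indefinite, so $\{\tau:Q_\tau\succeq0\}$ is a compact interval. It indexes the Markovian realizations of $\Pi x$ in the sense of Faurre (1976).

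**Lemma 5.** *Let $\xi$ be a strict local minimizer of $\phi$ on the sphere that satisfies (a) and (b). Then there is a trap below every level $c>\phi(\xi)$, on which $(\Pi A\xi)^\top\Pi A_\star\xi<0$.*

*Proof.* Rotate coordinates so that $\xi=e_N$, $\Pi=(I\ \ 0)$ and $\Pi A_\star\xi=\alpha e_1$ with $\alpha>0$.

• *A chart.* Let $w=(h,\epsilon,A',Q')$, where $h\in\mathbb R^{N-1}$, $\epsilon\in\mathbb R$, and $A'$ has the same first row as $A_\star$. Set
$$C=\begin{pmatrix}I&0\\h^\top&\epsilon\end{pmatrix},\qquad A=CA'C^{-1},\qquad Q=CQ'C^\top .$$
The constraint on $A'$ reads $e_1^\top AC=e_1^\top A_\star$. It gives $\epsilon=\alpha/A_{1N}$ and determines $h$ continuously from $A$. So $w\mapsto\theta$ is a homeomorphism from $\{\epsilon<0,\ Q'\succ0\}$ onto $\{A_{1N}<0\}$.

For stable $A'$, let $S'$ and $\Sigma'$ be the spectral density and covariance generated by $(A',Q')$. In the chart, $\Delta$ becomes
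$$\tilde\Delta(w)=D(f_\star\,\|\,\sigma^2I+CS'C^\top).$$
This function remains smooth at $\epsilon=0$ and at singular $Q'\succeq0$.

• *The face $\epsilon=0$.* Let $\mathcal F=\{(0,0,A_\star,Q_\tau):Q_\tau\succeq0\}$. On $\mathcal F$ we have $\Sigma'=\Sigma_\star+\tau\xi\xi^\top$, so
$$\Pi S'\Pi^\top=\Pi S_\star\Pi^\top,\qquad\Pi S'\xi=s+\tau o,\qquad\tilde\Delta=\phi(\xi).\tag{7}$$
When $\epsilon=0$, the matrix $C^\top$ annihilates $(-h;1)$. For small $h$, identity (6) thus gives $\tilde\Delta\ge\phi(\xi)$. Equality forces $h=0$ and
$$\Pi A'^k\Sigma'\Pi^\top=\Pi A_\star^k\Sigma_\star\Pi^\top\qquad(k\ge0).$$
By (a), the realization on the right is observable and controllable. Any realization of the same sequence with the same dimension is similar to it (Kailath, 1980). So some invertible $U$ satisfies $\Pi U=\Pi$, $A'U=UA_\star$ and $\Sigma'\Pi^\top=U\Sigma_\star\Pi^\top$.

Taking first rows gives $e_1^\top A_\star U=e_1^\top A_\star$. This row and the rows of $\Pi$ span $\mathbb R^N$, so $U=I$. Hence $A'=A_\star$, and $\Sigma'-\Sigma_\star$ is a multiple of $\xi\xi^\top$. Equality therefore holds only on $\mathcal F$.

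• *Leaving the face.* On $\mathcal F$, the density $f$ is $\operatorname{diag}(\Pi f_\star\Pi^\top,\sigma^2)$. By (7), $\partial_\epsilon f$ has zero diagonal blocks and upper right block $s+\tau o$. Thus, by (b),
$$\partial_\epsilon\tilde\Delta=-\tfrac12\int\operatorname{tr}\big(\partial_\epsilon f\;f^{-1}(f_\star-f)f^{-1}\big)=-\sigma^{-2}\langle s+\tau o,s\rangle<0 .$$
Let $\mathcal B$ be the compact set defined by
$$Q'\succeq0,\qquad-\rho\le\epsilon\le0,\qquad\operatorname{dist}\big((h,0,A',Q'),\mathcal F\big)\le\rho .$$
For small $\rho$, throughout $\mathcal B$ the matrix $A'$ is stable, $(C,A')$ is observable, and $\partial_\epsilon\tilde\Delta<0$. With the previous step, this gives $\tilde\Delta>\phi(\xi)$ on $\mathcal B\setminus\mathcal F$.

• *The barrier.* Let $\mathcal B_1\subset\mathcal B$ be the compact part where $\epsilon=-\rho$ or the distance equals $\rho$. There is $\delta\in(0,c-\phi(\xi))$ such that $\tilde\Delta\ge\phi(\xi)+2\delta$ on $\mathcal B_1$.

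Let $\mathcal V$ be the image of $\{w\in\mathcal B\setminus\mathcal B_1:\epsilon<0,\ Q'\succ0\}$. It is open, and $A_{1N}\le-\alpha/\rho$ on its closure in $\Theta$. So this closure lies in the chart and omits $\theta_\star$, and the boundary $\partial\mathcal V$ in $\Theta$ lies in the image of $\mathcal B_1$.

The set $\mathcal V\cap\{\Delta<\phi(\xi)+\delta\}$ contains the image of $(0,\epsilon,A_\star,Q_\star)$ for small $\epsilon<0$. Let $\mathcal U$ be a ball with compact closure in this set. By Lemma 4(1) and 4(2), eventually
$$\sup_{\mathcal U}\mathcal L_K<\inf_{\partial\mathcal V}\mathcal L_K .$$
By Lemma 3, runs started in $\mathcal U$ stay in $\mathcal V$, and the minimum of $\mathcal L_K$ over $\overline{\mathcal V}$ is attained in $\mathcal V$. ∎

### 5.2 Checking the criterion

**Lemma 6.** *Let $\sigma\ge0$. Let $\xi$ be an eigenvector of $\Sigma_\star$, but of neither $A_\star$ nor $A_\star^\top$. Let $\Lambda$ be the covariance of $x_0$ given $(\Pi y_k)_{k\le0}$ under $\mathbb P_\star$. If $\Pi\Lambda\xi=0$, then (a) and (b) hold.*

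*Proof.* The columns of $\Sigma_\star\Pi^\top$ span $\xi^\perp$. The hypotheses give $\Pi A_\star\xi\ne0$ and $\xi^\top A_\star\Sigma_\star\Pi^\top\ne0$, which imply (a).

Write $\xi^\top x=\beta(z)\Pi y+\eta$, where $\beta$ is the optimal causal filter. Then $\beta\ne0$, because $\xi^\top x_0$ is correlated with $\Pi y_{-1}$. Let $\kappa=\xi^\top\Lambda\xi$. The covariance $\mathbb E_\star[\Pi y_k\,\eta_0]$ is zero for $k\le0$. For $k\ge1$, it equals $\Pi A_\star^k\Lambda\xi=\kappa\Pi A_\star^k\xi$. Hence
$$s=s_1+\kappa o,\qquad s_1=\Pi f_\star\Pi^\top\beta^*\ne0 .$$
Since $\beta$ and $o$ are causal and $o(0)=0$, we have $\langle s_1,o\rangle=\operatorname{Re}\int\beta o=0$. Therefore
$$\langle s+\tau o,s\rangle=\langle s_1,s_1\rangle+\kappa(\kappa+\tau)\langle o,o\rangle .$$

It remains to show that $Q_\tau\succeq0$ implies $\tau\ge-\kappa$. Let $\kappa_0\le\kappa$ be the value of $\kappa$ at $\sigma=0$, where $\Lambda=\kappa_0\xi\xi^\top$. The matrix $Q_{-\kappa_0}$ is the predicted covariance minus the filtered covariance in that noiseless problem. Its rank is at most $N-1$, the dimension of one observation. Since $Q_\tau$ is affine in $\tau$ and positive definite at $\tau=0$, it cannot be positive semidefinite for any $\tau<-\kappa_0$. ∎

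### 5.3 Proof of Theorem 3

• *Part 1.* By scaling, take $\sigma=1$. Choose $\gamma_1>\gamma_0$ with $g(\gamma_1)<c$, and let
$$A_\star=\alpha(e_1e_N^\top+e_Ne_1^\top),\qquad Q_\star=\gamma_1\operatorname{diag}(2,\dots,2,1),\qquad\xi=e_N,$$
with small $\alpha>0$. The scalar variables $x_k(i)$ split into independent chains, and distinct coordinates of $x_0$ lie on distinct chains. So $\Sigma_\star$ and $\Lambda$ are diagonal, and Lemma 6 applies.

Changing the sign of one coordinate turns $f_\star(z)$ into $f_\star(\pm z)$. Thus $\phi$ is even in each coordinate, and $e_N$ is critical for $\phi$. At $\alpha=0$, a unit vector whose last coordinate has square $1-t$ gives
$$2\phi=\gamma_1(1+t)+\log\Big(\frac{1-t}{1+\gamma_1}+\frac t{1+2\gamma_1}\Big).$$
At $t=0$, this has value $2g(\gamma_1)$ and derivative $2\gamma_1^2/(1+2\gamma_1)>0$. So $e_N$ is a nondegenerate minimizer, and it remains one for small $\alpha$.

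As $\alpha\to0$, we have $\gamma\to\gamma_1>\gamma_0$ and $\phi(e_N)\to g(\gamma_1)<c$. Lemma 5 gives a trap below level $c$ on which $A_{1N}<0$.

• *Part 2.* Suppose that the smallest eigenvalue of $\Sigma_\star$ is simple, and that its unit eigenvector $\xi_0$ is an eigenvector of neither $A_\star$ nor $A_\star^\top$. This holds almost everywhere. Indeed, $(A,P)\mapsto(A,\Sigma)$ is a diffeomorphism from the stable systems onto an open set. Almost every $\Sigma$ has simple eigenvalues, and for such $\Sigma$ the excluded $A$ lie in two proper subspaces.

At $\sigma=0$ we have $\Pi\Lambda=0$, so (a) and (b) hold at $\xi_0$ by Lemma 6. They persist for $(\xi,\sigma)$ near $(\xi_0,0)$, because all quantities are continuous and the admissible values of $\tau$ stay bounded.

As $\sigma\to0$, the function $2\sigma^2\phi(\xi)-\sigma^2\log\sigma^2$ converges to $\xi^\top\Sigma_\star\xi$ in $C^2$ on the sphere. So $\phi$ has a nondegenerate local minimizer that tends to $\xi_0$. Lemma 5 applies to it. ∎

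### 5.4 Discussion

**Height of the traps.** At the minimizer used in Part 2, $\phi=g(\lambda_{\min}(\Sigma_\star)/\sigma^2)+O(1)$. This is the first bound of Theorem 1, written in the original units, up to an additive constant. Better sensors thus push these traps higher without removing them. This is consistent with the robustness seen in experiments.

## 6. Conclusion

Over systems with $N\ge2$ and signal-to-noise ratio at least $\gamma$, the threshold on the initial excess loss below which DGLASSO always succeeds is exactly $\frac12(\gamma-\log(1+\gamma))$. This is the cost of mistaking a white signal of strength $\gamma$ for sensor noise. The lower bound follows from the cubic identity (3), and a two-edge graph shows that it cannot be raised. Our results are asymptotic in the series length. Finite-sample versions and rank-deficient observation matrices remain open.

## Appendix A. Proof of Lemma 4

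For a continuous symbol $F$, let $\mathsf T_K(F)$ be the block Toeplitz matrix with blocks $F_{j-k}$. Write $\mathbf M\sim F$ for a sequence of matrices with bounded spectral norms and $\|\mathbf M-\mathsf T_K(F)\|_F^2=o(K)$. We use the following standard facts (Gutiérrez-Gutiérrez and Crespo, 2012).

- The relation is preserved by sums, products, transposes, and inverses of uniformly positive definite sequences.
- It implies $\frac1K\operatorname{tr}\mathbf M\to\int\operatorname{tr}F$.
- For uniformly positive definite sequences, it implies $\frac1K\log\det\mathbf M\to\int\log\det F$.

The stacked observation $\mathbf y$ is Gaussian, with bounded mean and covariance $\sim f_\star$. If $\mathbf M\sim F$, the fourth central moment of $\mathbf y^\top\mathbf M\mathbf y$ is $O(K^2)$. By the Borel–Cantelli lemma,
$$\tfrac1K\,\mathbf y^\top\mathbf M\mathbf y\to\int\operatorname{tr}(Ff_\star)\quad\text{almost surely}.\tag{8}$$
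In particular, $\|\mathbf y\|^2=O(K)$.

**Part 1.** Under $\theta$, the precision matrix $\boldsymbol\Omega$ of $x_{1:K}$ differs from $\mathsf T_K(\Omega)$ only in its first and last diagonal blocks. So $\mathbf W=(I+\boldsymbol\Omega)^{-1}\sim W$ and $\|\mathbf W\|\le1$.

Let $\Sigma_1=A\Sigma_0A^\top+Q$ and $\mathbf m=(\Sigma_1^{-1}A\mu_0;0;\dots;0)$. Gaussian integration shows that the posterior law of $x_{1:K}$ is $\mathcal N(\mathbf W(\mathbf y+\mathbf m),\mathbf W)$, and that
$$\begin{aligned}-2\log p(\mathbf y\mid\theta)={}&KN\log2\pi-\log\det\mathbf W-(K-1)\log\det P+\log\det\Sigma_1\\&+\mu_0^\top A^\top\Sigma_1^{-1}A\mu_0+\|\mathbf y\|^2-(\mathbf y+\mathbf m)^\top\mathbf W(\mathbf y+\mathbf m).\end{aligned}\tag{9}$$
By (8), $\ell_K\to\Delta$ almost surely at each fixed point.

For $\mathcal Q$, first average over $x_0$ given $x_1$. The sum in $\mathcal Q$ becomes the posterior mean of a quadratic form in $x_{1:K}$ with matrix $\sim\Omega$, plus an $O(\sqrt K)$ term. So (8) also gives the stated limit at each fixed $(\theta,\tilde\theta)$.

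Both limits hold simultaneously on a countable dense set. All derivatives of $\ell_K$ and $\mathcal Q/K$ are locally bounded uniformly in $K$, because $\|\mathbf W\|\le1$ and $\|\mathbf y\|^2=O(K)$. The Arzelà–Ascoli theorem completes the argument.

**Part 2.** Let $\mathbf G=\mathsf T_K(C(I-zA')^{-1})$, and let $\mathbf O$ be its first block column. Under $\theta$ and given $x_1=C\chi$, the vector $\mathbf y$ has mean $\mathbf O\chi$ and covariance
$$\mathbf V=I+\mathbf G\operatorname{diag}(0,Q',\dots,Q')\mathbf G^\top\sim f,\qquad f=I+CS'C^\top .$$
The density $p(\mathbf y\mid\theta)$ is at most the maximum of this conditional density over $\chi$. Thus
$$-2\log p(\mathbf y\mid\theta)\ge KN\log2\pi+\log\det\mathbf V+\mathbf y^\top\mathbf M\mathbf y,$$
where $\mathbf M=\mathbf V^{-1}-\mathbf V^{-1}\mathbf O(\mathbf O^\top\mathbf V^{-1}\mathbf O)^{-1}\mathbf O^\top\mathbf V^{-1}$. The subtracted term has rank $N$ and norm at most one, so $\mathbf M\sim f^{-1}$.

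This lower bound is defined on the whole compact set of triples. There, $\mathbf G$ and $\mathbf V$ are bounded and equicontinuous in spectral norm, uniformly in $K$. By observability, $\mathbf O^\top\mathbf V^{-1}\mathbf O$ is uniformly positive definite for $K\ge N$, so $\mathbf M$ is equicontinuous too. Convergence on a countable dense subset, given by (8), is therefore uniform. This yields $\ell_K\ge D(f_\star\|f)-o(1)=\Delta-o(1)$.

**Part 3.** By Part 1, $\mathcal L_K(\theta_\star)/K$ converges to a constant. By (4), the set in question eventually lies in
$$\Theta_K=\{\|Q\|\le c_1,\ \|A\|+\|P\|\le c_1K\}$$
for a deterministic $c_1$. Let $t=\sup_K\|\boldsymbol\Omega_\star\|$. The set $\{\|Q\|\le c_1,\ \|P+A^\top PA\|\le2t\}$ is compact in $\Theta$. It therefore suffices to exclude $\Theta_K'=\Theta_K\cap\{\|P+A^\top PA\|\ge2t\}$.

Let $\theta\in\Theta_K'$. The principal submatrix of $\boldsymbol\Omega$ at even times below $K$ is block diagonal, with blocks $P+A^\top PA$. So the precision matrix $I-\mathbf W$ of $\mathbf y$ has at least $K/2-1$ eigenvalues of size at least $2t/(1+2t)$. The true precision matrix has norm at most $t/(1+t)$. Hence at least $K/2-1$ of the generalized eigenvalues $\nu_i$ of this pair are at least $(2+2t)/(1+2t)>1$.

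The formula for the Hellinger affinity of two Gaussian laws gives, for large $K$,
$$\mathbb E\sqrt{\frac{p(\mathbf y\mid\theta)}{p(\mathbf y\mid\theta_\star)}}\le\prod_i\Big(\frac{2\sqrt{\nu_i}}{1+\nu_i}\Big)^{1/2}\le e^{-\delta K},$$
where $\delta>0$ depends only on $t$. By Markov's inequality, the likelihood ratio exceeds $e^{-\delta K}$ with probability at most $e^{-\delta K/2}$.

When $\|\mathbf y\|^2\le K^2$, expression (9) is Lipschitz on the convex set $\Theta_K$, with a constant polynomial in $K$. A union bound over a net of $\Theta_K'$ of polynomial size, followed by the Borel–Cantelli lemma, shows that eventually
$$\log p(\mathbf y\mid\theta)\le\log p(\mathbf y\mid\theta_\star)-\delta K+1\quad\text{on }\Theta_K' .$$
The penalty at $\theta_\star$ is $o(K)$, so $\mathcal L_K>\mathcal L_K(\theta_\star)$ on $\Theta_K'$ for large $K$. ∎
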